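# Quantization Makes Tuning Unnecessary for Distributed Nash Equilibrium Seeking in Strongly Monotone Lipschitz Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantized Nash equilibrium (NE) seeking dynamics of Chen, Ma, Liang and Li is tuned with the constants of the game, the spectrum of the graph, and bounds on the initial state and on the NE. We show that none of this information is needed. One explicit schedule of scales and gains, fixed in advance and never adapted, gives exponential convergence from every initial state at any positive bandwidth. This holds for every unconstrained game with a strongly monotone Lipschitz game mapping, on every connected undirected graph with synchronous error-free links. The quantizer is essential: if the same dynamics is fed with exact samples, no gain schedule has this property. We also prove that a prescribed scaling function that makes states and decoders converge at rate $\gamma$, uniformly on every bounded set of initial data, needs $2n\gamma\log_2e$ bits per second, where $n$ is the dimension of the joint action. This is twice the counting bound.

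## 1 Introduction

In distributed NE seeking, each player estimates the actions of the others by talking to its neighbors and follows its own gradient at that estimate (Gadjov & Pavel, 2019). On digital links the messages must be quantized. Nekouei, Nair and Alpcan (2016) studied this when every player hears all the others. Chen, Ma, Liang and Li (2021) treated connected graphs. They combined continuous-time gradient play with a difference encoder of the type used by Li, Fu, Xie and Zhang (2011), and obtained exponential convergence at any positive bandwidth. Later work covers compression on digraphs (Chen, Wu, Yi, Huang & Shi, 2025) and messages of logarithmic length (Ren, Jiang, Wang, Liu & Ding, 2026).

These guarantees require tuning. In Chen et al. (2021), the gains and the decay rate of the scaling function depend on the monotonicity and Lipschitz constants and on the Laplacian spectrum. The initial scale depends on bounds for the initial state and for the NE itself (their Assumption 3). A player who knows only its own cost cannot evaluate these quantities. This raises three questions. i) Can one schedule of scales and gains, written down in advance, give exponential convergence for all games, graphs and initial states? ii) Would this be easier with exact messages? iii) What does it cost in bandwidth?

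The usual remedies for missing information use feedback. Zooming quantizers adapt the scale to the transmitted symbols (Brockett & Liberzon, 2000; Carli, Bullo & Zampieri, 2010), but they presuppose suitable gains. Adaptive NE seeking adjusts the gains (De Persis & Grammatico, 2019; Ye & Hu, 2021), but it uses exact continuous communication. Universal controllers search through a list of designs and switch when a measured signal reveals failure (Mårtensson, 1985; Fu & Barmish, 1986). Our schedule also runs through a list, and shares time as in universal restart strategies (Luby, Sinclair & Zuckerman, 1993; Roulet & d'Aspremont, 2020). However, it never tests a design, never discards one, and keeps no copy of a best iterate. Destabilizing gains act on the one running state infinitely often.

The main contributions are as follows.

1) We show that the dead zone and the saturation of the quantizer limit the harm done by wrong gains to a polynomial factor, as long as the scale does not increase (Lemma 1).

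2) We give a schedule that uses no information about the game or the graph, and prove exponential convergence for all strongly monotone Lipschitz games (Theorems 1 and 2). Three quantization levels suffice. The rate is independent of the initial state and within a polylogarithmic factor of the rate that we prove for tuned parameters. To our knowledge, this is the first such result for quantized NE seeking.

3) With exact samples, the same dynamics obeys a Bode-type integral constraint that rules out such a schedule (Theorem 3). The same holds for exact continuous communication if the average consensus gain is bounded.

4) Without a bound on the NE, a prescribed scaling function cannot be nonincreasing, and it needs at least twice the bandwidth given by counting. The factor two is exact for runs started at the NE (Theorem 4).

Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the results, Section 5 an example and Section 6 the conclusions. One lemma is proved in the Appendix.

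*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the maximum norm. The symbol $\mathrm{col}$ stacks vectors, $\otimes$ is the Kronecker product, and $1_N$ is the all-ones vector. The imaginary unit is $\iota$.

## 2 Problem statement

There are $N\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^{n_i}$ and has a private cost $J_i(x_i,x_{-i})$ that is differentiable in $x_i$. Put $n=\sum_in_i$. The game mapping is $F(x)=\mathrm{col}\{\nabla_iJ_i(x)\}$.

**Definition 1.** A point $x^*\in\mathbb R^n$ is an NE if $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ for every $i$.

The players communicate over a connected undirected graph with unit weights and neighbor sets $\mathcal N_i$. Its Laplacian $L_{\mathcal G}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, where $2\le\lambda_N\le N$. As in Chen et al. (2021), the links are free of errors and delays, and the players share the sampling instants $kT$ and the index $k$.

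**Assumption 1.** There are constants $0<\mu\le\theta$ such that, for all $x,y\in\mathbb R^n$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le\theta\|x-y\|.$$

Let $\mathcal C(\mu,\theta)$ denote this class of games. Each game in it has a unique NE, characterized by $F(x^*)=0$. Write $\kappa=\theta/\mu$ and $\chi=\lambda_N/\lambda_2$.

**Remark 1.** The players are not assumed to know $\mu$, $\theta$, $\lambda_2$ or $\lambda_N$, or any bound on the initial state or on $x^*$.

## 3 Algorithm design

Player $i$ keeps an estimate $\boldsymbol x^i(t)\in\mathbb R^n$ of the joint action. The $i$th block of this estimate is its own action.

**Quantized communication process.** Fix an integer $L\ge1$. The quantizer $Q$ rounds each coordinate to the nearest element of $\{-L,\dots,L\}$, with ties broken away from zero. At time $kT$, $k\ge0$, player $i$ sends
$$\mathbf q^i(k)=Q\left(\frac{\boldsymbol x^i(kT)-\hat{\boldsymbol x}^i(k-1)}{s(k)}\right).\tag{1}$$
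Player $i$ and its neighbors decode
$$\hat{\boldsymbol x}^i(k)=\hat{\boldsymbol x}^i(k-1)+s(k)\mathbf q^i(k),\qquad \hat{\boldsymbol x}^i(-1)=0.\tag{2}$$
During *step* $k$, that is, for $kT<t<(k+1)T$, the estimate follows
$$\dot{\boldsymbol x}^i=\alpha(k)\sum_{j\in\mathcal N_i}\big(\hat{\boldsymbol x}^j(k)-\hat{\boldsymbol x}^i(k)\big)-\varepsilon(k)R_i\nabla_iJ_i(\boldsymbol x^i),\tag{3}$$
where $R_i$ embeds $\mathbb R^{n_i}$ as the $i$th block of $\mathbb R^n$. The bandwidth is $\mathcal B=n\log_2(2L+1)/T$.

Equations (1)–(3) are those of Chen et al. (2021), who take constant gains and $s(k)=s(0)e^{-\gamma kT}$. We change only the *schedule*, that is, the prescribed positive sequences $s(k)$, $\alpha(k)$ and $\varepsilon(k)$.

**Parameter design.**

(i) A *design* is a triple $(\alpha,\varepsilon,\gamma)$ of positive numbers with $\alpha T\le1$. Take a finite or countable list of designs $(\alpha_j,\varepsilon_j,\gamma_j)$, with weights $p_j>0$ such that $\sum_jp_j\le1$.

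(ii) Group the steps into *rounds* $m=1,2,\dots$. In round $m$, each design $j\le m$ in turn receives a *sweep* of $\lfloor p_jm^4\rfloor$ consecutive steps. During this sweep the gains are $\alpha_j$ and $\varepsilon_j$.

(iii) Group the rounds into *cycles*, which begin at $m=1!,2!,3!,\dots$. If step $k$ belongs to design $j$ in round $m$, set
$$s(k)=\exp\big(m^3-\gamma_jT\,c(k)\big),\tag{4}$$
where $c(k)$ is the number of earlier steps given to design $j$ in the current cycle.

(iv) The *universal schedule* uses all designs
$$\alpha T=2^{-u},\qquad\varepsilon T=2^{v},\qquad\gamma T=2^{-w},\qquad u,v,w\in\mathbb Z,\quad u,w\ge1,\tag{5}$$
with weights $(u+|v|+w)^{-4}$. They are listed by increasing $u+|v|+w$, and lexicographically in case of a tie. Exactly $(d-1)^2$ triples have $u+|v|+w=d$, so the weights sum to less than $\sum_{d\ge2}d^{-2}<1$.

**Remark 2.** The usual analysis keeps the quantizer unsaturated at all times. Schedule (4) makes no such attempt. Its scale is often far too large or far too small, and its gains are often wrong for the game.

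## 4 Main results

Subsection 4.1 proves convergence, Subsection 4.2 treats exact communication, and Subsection 4.3 treats bandwidth.

Let $\boldsymbol x=\mathrm{col}\{\boldsymbol x^i\}$ and $\hat{\boldsymbol x}=\mathrm{col}\{\hat{\boldsymbol x}^i\}$. Define
$$z(t)=\boldsymbol x(t)-1_N\otimes x^*,\qquad \hat z(k)=\hat{\boldsymbol x}(k)-1_N\otimes x^*.$$
Put $\boldsymbol e(t)=\boldsymbol x(t)-\hat{\boldsymbol x}(k)$ for $kT<t\le(k+1)T$, and $\boldsymbol e(0)=\boldsymbol x(0)$. Thus $\boldsymbol e(kT)$ is the vector that is encoded at time $kT$. We measure the error by
$$E(t)=\|z(t)\|+\|\boldsymbol e(t)\|.$$
With $\mathbf L=L_{\mathcal G}\otimes I_n$, $\mathbf R=\mathrm{diag}\{R_i\}$ and $\mathbf F(\boldsymbol x)=\mathrm{col}\{\nabla_iJ_i(\boldsymbol x^i)\}$, equation (3) reads
$$\dot z=-\alpha\mathbf L\hat z-\varepsilon\mathbf R\mathbf F(\boldsymbol x),\qquad\hat z=z-\boldsymbol e.\tag{6}$$

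**Definition 2.** A schedule has *rate* $\gamma$ on a family of runs if, for every $M$, there is a constant $C_M$ such that every run of the family with $E(0)\le M$ satisfies $E(t)\le C_Me^{-\gamma t}$ for all $t\ge0$. A rate on $\mathcal C(\mu,\theta)$ refers to all games of that class and all initial states, on a fixed graph.

The schedule is not allowed to depend on $M$.

### 4.1 Convergence analysis

The first lemma needs no relation between the gains and the game.

**Lemma 1.** Let Assumption 1 hold. Suppose that $s(k)$ is nonincreasing and $\alpha(k)T\le1$ on the steps $k_0\le k<k_0+\ell$, where $\ell\ge1$. Then
$$E(t)\le C\ell^3E(k_0T)\qquad\text{for }k_0T\le t\le(k_0+\ell)T,$$
where $C\ge1$ depends only on $N$, $n$, $\kappa$ and $L$.

*Proof.* Write $E_0=E(k_0T)$. We first bound the state in terms of the decoders. Suppose that $\|\hat z(k)\|\le H$ for $k_0\le k<k_1$, where $k_1\le k_0+\ell$. We claim that
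$$\|z(t)\|\le(\kappa+2)Y\quad\text{on }[k_0T,k_1T],\qquad Y=E_0+N\ell H.\tag{7}$$

Let $y=\mathbf R^{\mathsf T}z$ collect the errors of the players' own actions. The remaining part $z-\mathbf Ry$ is driven only by the consensus term, whose norm is at most $NH/T$. Hence $\|z-\mathbf Ry\|\le Y$.

Apply strong monotonicity to $\boldsymbol x^i$ and $(x_i^*,\boldsymbol x^i_{-i})$. Apply the Lipschitz bound to $(x_i^*,\boldsymbol x^i_{-i})$ and $x^*$. Summing over $i$ and using the Cauchy–Schwarz inequality gives
$$\langle y,\mathbf F(\boldsymbol x)\rangle\ge\mu\|y\|^2-\theta Y\|y\|.$$
Therefore $\frac{d}{dt}\|y\|\le NH/T$ whenever $\|y\|>\kappa Y$, whatever the value of $\varepsilon(k)$. Since $\|y(k_0T)\|\le\kappa Y$, we obtain $\|y\|\le\kappa Y+N\ell H\le(\kappa+1)Y$. This proves (7).

Next we bound the decoders. Note that $\|\hat z(k_0-1)\|\le E_0$. If all symbols in the $\ell$ steps are zero, we may take $H=E_0$ throughout.

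Otherwise, let $k_1$ be the first of these steps at which some player sends a nonzero symbol. The decoders have not moved before $k_1$. So (7) with $H=E_0$ gives $\|\boldsymbol e(k_1T)\|\le C_1\ell E_0$. A nonzero symbol requires a quantizer input of size at least $1/2$, and hence
$$s(k_1)\le2C_1\ell E_0.$$
The later scales are no larger, and step $k$ moves $\hat z$ by at most $L\sqrt{Nn}\,s(k)$. Thus $\|\hat z(k)\|\le C_2\ell^2E_0$ on all $\ell$ steps. Here $C_1,C_2\ge1$ depend only on $N,n,\kappa,L$.

In both cases (7) holds on the whole interval with $H=C_2\ell^2E_0$. The lemma follows from $E(t)\le2\|z(t)\|+H$. ∎

We next describe what a well-tuned sweep achieves.

**Definition 3.** A design $(\alpha,\varepsilon,\gamma)$ *tracks* a run with constant $K\ge1$ if each of its sweeps, with first step $k_0$, length $\ell$ and initial scale $S=s(k_0)$, satisfies
$$E(k_0T)\le S/K\quad\Longrightarrow\quad E((k_0+\ell)T)\le KSe^{-\gamma T\ell}.$$

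**Lemma 2.** Let Assumption 1 hold. Put $\nu=\varepsilon\mu/N$ and $\Gamma=(2Nn\alpha\lambda_N/\nu)^{1/2}$. If
$$\alpha\lambda_2\ge8\varepsilon\theta^2/\mu,\qquad12\alpha\lambda_N\Gamma T\le1,\qquad\gamma\le\nu/8,\tag{8}$$
then, for every $L\ge1$, the design $(\alpha,\varepsilon,\gamma)$ tracks every run with $K=2\Gamma$.

Lemma 2 is a three-level version of the invariance argument of Chen et al. (2021). Its proof is in the Appendix.

The next theorem shows that one good design anywhere in the list is enough.

**Theorem 1.** Let Assumption 1 hold, and use the schedule (i)–(iii) with any list. Suppose that design $j$ tracks the run with constant $K$, and that $E(0)\le M$. Then, for every $0<\gamma<p_j\gamma_j/2$,
$$E(t)\le C'e^{-\gamma t}\qquad(t\ge0).$$
The constant $C'$ depends only on $M$, $K$, $\gamma$, $j$, $T$, the weighted list and the constant $C$ of Lemma 1.

*Proof.* By Lemma 1, a sweep in any of the first $m$ rounds, or an initial part of such a sweep, multiplies $E$ by at most $Cm^{12}$. These rounds contain at most $m^2$ sweeps.

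Choose a factorial $m_1\ge j$ with $p_jm_1^4\ge1$, so large that for all $m\ge m_1$
$$KM(Cm^{12})^{m^2}\le e^{m^3},\qquad K^2(Cm^{12})^m\le e^{m^3-(m-1)^3}.\tag{9}$$
Let $A(m)$ be the number of steps given to design $j$ in the cycle containing round $m$, up to and including that round. We claim that, for $m\ge m_1$, the sweep of design $j$ in round $m$ ends with
$$E\le K\exp\big(m^3-\gamma_jTA(m)\big).\tag{10}$$

By Definition 3, it suffices to show that the sweep starts with $E\le S/K$. If $m$ begins a cycle, then $S=e^{m^3}$, and the first inequality in (9) gives what we need. Otherwise $S=\exp(m^3-\gamma_jTA(m-1))$. Fewer than $m$ sweeps separate this sweep from the previous one of design $j$. So (10) for $m-1$ and the second inequality in (9) give $E\le S/K$. This proves (10) by induction.

Now let $t$ lie in round $m$, where $r!\le m<(r+1)!$ and $(r-1)!\ge m_1$. Put
$$A_1=\sum_{l=(r-1)!}^{r!-1}\lfloor p_jl^4\rfloor,\qquad A_2=\sum_{l=r!}^{m-1}\lfloor p_jl^4\rfloor.$$
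Apply (10) in round $r!-1$ and, if $m>r!$, also in round $m-1$. Carry each bound forward to time $t$ by Lemma 1. This gives
$$E(t)\le K(Cm^{12})^{m^2}\exp\big(m^3-\gamma_jT\max\{A_1,A_2\}\big).$$

Since $(r-1)!\le m/r$, we have $A_1+A_2=(1-o(1))p_jm^5/5$ as $m\to\infty$. Consequently
$$E(t)\le\exp\Big(-(1-o(1))\,\frac{p_j\gamma_j}{2}\cdot\frac{Tm^5}{5}\Big).$$
On the other hand, $t\le T\sum_{l\le m}l^4=(1+o(1))Tm^5/5$. Hence $E(t)\le e^{-\gamma t}$ from some round on, and this round depends only on the listed quantities. Lemma 1 bounds $E$ in the earlier rounds. ∎

We can now answer the first question.

**Theorem 2.** Fix any connected undirected graph, $T>0$, $L\ge1$ and $0<\mu\le\theta$.

(a) Suppose that the list consists of one design satisfying (8), with weight $1$. Then the gains are constant, and the schedule has every rate below $\gamma_1/2$ on $\mathcal C(\mu,\theta)$.

(b) The universal schedule, which depends only on $T$, has the rate
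$$\gamma_*=\frac{2^{-17}}{T\,\Theta D^4}\tag{11}$$
on $\mathcal C(\mu,\theta)$, where
$$\Theta=\kappa^3\chi^{3/2}N^2\sqrt n,\qquad D=36+3\log_2\Theta+|\log_2\mu|.$$

*Proof.* Part (a) follows from Lemma 2 and Theorem 1.

For (b), we find a design in (5) that satisfies (8). Let $\varepsilon/\alpha$ be the power of two with
$$\frac{\mu\lambda_2}{16\theta^2}<\frac\varepsilon\alpha\le\frac{\mu\lambda_2}{8\theta^2}.$$
The first condition in (8) holds. Moreover $\Gamma^2<32\chi\kappa^2N^2n$, so $\Gamma<6\kappa N\sqrt{\chi n}$.

Let $\alpha T=2^{-u}$ be the largest power of two not exceeding $(72\lambda_N\kappa N\sqrt{\chi n})^{-1}$. The second condition holds, and
$$\nu T=\alpha T\cdot\frac\varepsilon\alpha\cdot\frac\mu N>\frac1{2304\,\Theta}.$$
Let $\gamma T=2^{-w}$ be the largest power of two not exceeding $\nu T/8$. The third condition holds, and $\gamma T>2^{-16}/\Theta$.

It remains to bound the weight of this design. Using $\lambda_N\le N$, we have
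$$1\le u\le8+\log_2\Theta,\qquad1\le w\le16+\log_2\Theta.$$
Also $2^v=\varepsilon T=N\nu T/\mu$ and $2^{-12}/\Theta\le N\nu T\le1$. Hence $|v|\le12+\log_2\Theta+|\log_2\mu|$.

Thus $u+|v|+w\le D$, and the weight $p$ of the design is at least $D^{-4}$. So $p\gamma/2>\gamma_*$, and Lemma 2 and Theorem 1 complete the proof. ∎

**Remark 3.** Part (a) removes Assumption 3 of Chen et al. (2021) by changing the scaling function alone. In part (b), the rate is smaller than the tuned guarantee $2^{-16}/(T\Theta)$ by the factor $2D^4$. The constants are conservative, the error need not decrease monotonically, and $C_M$ can be very large. The universal list contains arbitrarily large $\varepsilon$, so it matters that gradient play in (3) runs in continuous time.

### 4.2 Comparison with exact communication

Consider three scalar players on the path $1-2-3$, with costs
$$J_1=\tfrac12x_1^2+bx_1x_3,\qquad J_2=\tfrac12x_2^2,\qquad J_3=\tfrac12x_3^2-bx_1x_3.\tag{12}$$
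For each real $b$, this game belongs to $\mathcal C(1,\sqrt{1+b^2})$ and has $x^*=0$. There are two natural ways to remove the quantizer from (3).

- **(S) Exact samples.** Set $\hat{\boldsymbol x}^i(k)=\boldsymbol x^i(kT)$. The prescribed gains $\alpha(k)$ and $\varepsilon(k)$ may be arbitrary real numbers.
- **(C) Exact continuous communication.** Replace $\hat{\boldsymbol x}^i(k)$ by $\boldsymbol x^i(t)$, as in Gadjov and Pavel (2019). The prescribed gains $\alpha(t),\varepsilon(t)\ge0$ are locally integrable, and $\int_0^t\alpha=O(t)$ as $t\to\infty$.

Both systems are linear. Let $\Phi(t,b)$ be the transition matrix from time $0$, and put
$$\Lambda(b)=\limsup_{k\to\infty}\frac1k\ln\|\Phi(kT,b)\|.$$

**Theorem 3.** In either case, let the gains be independent of $b$. If $\Lambda(b)<+\infty$ for all real $b$, then
$$\int_{\mathbb R}\frac{\Lambda(b)}{1+b^2}\,db\ge0.\tag{13}$$
In particular, for every such gain schedule there are a game (12) and an initial state for which $\boldsymbol x(t)$ does not converge exponentially to $1_3\otimes x^*$.

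*Proof.* Allow $b$ and the state to be complex. Start all three players at $\eta=(-\iota,0,1)$, and let $f_k(b)$ be the action of player 3 at time $kT$. This is an entire function of $b$. For $b=\iota$ we have $F(\eta)=0$, so the system stays at rest and
$$f_k(\iota)=1.$$
We show that there is a constant $A$ with
$$\ln|f_k(b)|\le Ak\big(1+|b|^{1/2}\big)\qquad(b\in\mathbb C,\ k\ge1).\tag{14}$$

*Case (S).* Within one step, a player's estimates of the other actions move at constant velocities that do not involve $b$. Its own action solves a scalar linear equation in which $b$ enters only the forcing term. So the one-step transition matrix is affine in $b$, and $f_k$ is a polynomial of degree at most $k$.

Since $\Lambda<+\infty$, the closed sets $\{b\in\mathbb R:|f_k(b)|\le e^{mk}\text{ for all }k\ge1\}$, $m=1,2,\dots$, cover $\mathbb R$. By Baire's theorem, one of them contains an interval. Bernstein's growth inequality states that a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+2|\zeta|)^k$ at every $\zeta\in\mathbb C$. Rescaling it to our interval gives (14).

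*Case (C).* Put $\rho=\max\{1,|b|^{1/2}\}$. Use the norm $\max_{i,j}\rho^{|i-j|}|x^i_j|$, where $x^i_j$ is coordinate $j$ of $\boldsymbol x^i$. The corresponding logarithmic norm is the largest, over all rows, of the real part of the diagonal entry plus the weighted moduli of the other entries.

The consensus term contributes at most $2\alpha\rho$ to each row. The gradient term contributes $0$, $-\varepsilon$, or $-\varepsilon+\varepsilon|b|\rho^{-2}\le0$. The initial state has norm $\rho^2$. Hence
$$|f_k(b)|\le\rho^2\exp\Big(2\rho\int_0^{kT}\alpha\Big),$$
which gives (14).

Now let $\delta>0$ and $g(b)=f_k(b)\exp(-\delta(-\iota b)^{3/4})$, with the principal branch. On the closed upper half-plane, $\operatorname{Re}(-\iota b)^{3/4}\ge\cos(3\pi/8)|b|^{3/4}$. By (14), $g$ is therefore bounded and continuous there, and it is holomorphic in the interior. The Poisson–Jensen inequality for such functions gives
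$$-\delta=\ln|g(\iota)|\le\frac1\pi\int_{\mathbb R}\frac{\ln|g(b)|}{1+b^2}\,db\le\frac1\pi\int_{\mathbb R}\frac{\ln|f_k(b)|}{1+b^2}\,db.$$

Let $\delta\to0$ and divide by $k$. Inequality (14) supplies an integrable majorant, so the reverse Fatou lemma applies. Since $|f_k(b)|\le\sqrt6\,\|\Phi(kT,b)\|$, we obtain (13).

Finally, exponential convergence from all initial states for all $b$ would give $\Lambda<0$ everywhere. This contradicts (13). ∎

**Remark 4.** The method is that of the Poisson sensitivity integral (Freudenberg & Looze, 1985) and of potential-theoretic bounds for polynomial iterations (Driscoll, Toh & Trefethen, 1998). By (13), exponential decay on a positive-measure set of games must be paid for by exponential growth on others. Lemma 1 shows why the quantized system escapes this trade-off.

Theorem 3 concerns the linear dynamics only, since players with exact messages could imitate a quantizer. In case (C), the condition on $\alpha$ cannot be dropped. By (17) below with $\boldsymbol e=0$, the choice $\varepsilon=1$, $\alpha(t)\to\infty$ works for every game.

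### 4.3 Quantitative analysis on bandwidth

Given any $\mathcal B>0$, take $L=1$ and $T=n\log_23/\mathcal B$. By Theorem 2(b), the universal schedule has the rate
$$\gamma_*=\frac{\mathcal B}{2^{17}\,n\,\Theta D^4\log_23}.$$
Thus every positive bandwidth suffices without tuning, and the guaranteed rate is proportional to the bandwidth.

For a converse, call a run *resting* if $\boldsymbol x^i(0)=x^*$ for all $i$. In such a run all decoders agree at every step, and both terms of (3) vanish. The estimates stay at $x^*$ whatever the gains, and only the decoders have to converge.

**Theorem 4.** Fix the graph, $T$, $L$ and the class $\mathcal C(\mu,\theta)$. Consider arbitrary schedules for (1)–(3), and let $\gamma>0$.

(a) If a schedule has rate $\gamma$ on the resting runs, and in particular if it has rate $\gamma$ on $\mathcal C(\mu,\theta)$, then $\mathcal B\ge2n\gamma\log_2e$.

(b) If $\mathcal B>2n\gamma\log_2e$, then some schedule has rate $\gamma$ on the resting runs.

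(c) No schedule with nonincreasing $s$ has rate $\gamma$ on the resting runs.

*Proof.* Every $x^*\in\mathbb R^n$ occurs in the class, with $J_i=\frac\mu2\|x_i-x_i^*\|^2$. Consider one coordinate of one encoder, with a constant input $\xi$. Let $d_k(M)$ be the largest magnitude of its error just before sample $k$, over $|\xi|\le M$.

A step with scale $s$ maps the magnitude $y$ to $\operatorname{dist}(y,\{0,s,\dots,Ls\})$. This map is continuous and fixes $0$. Hence the attained magnitudes fill $[0,d_k(M)]$, and
$$d_0(M)=M,\qquad d_{k+1}(M)=\psi_{s(k)}(d_k(M)),\qquad\psi_s(d)=\min\{d,\max\{s/2,\,d-Ls\}\}.\tag{15}$$
Averaging $s/2$ and $d-Ls$ with weights $2L$ and $1$ shows that $\psi_s(d)\ge d/(2L+1)$.

(a) The key fact is that one step cannot serve two very different errors. Let $0<\delta<1/(2L)$ and $\beta=(1-2L\delta)/(2L+1)$. Then
$$\psi_s(d)\psi_s(d')\ge\beta\,dd'\qquad\text{whenever }0<d\le\delta d'.\tag{16}$$
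Indeed, if $s\ge2d$, then $\psi_s(d)=d$. If $s<2d$, then $\psi_s(d')\ge d'-Ls\ge(1-2L\delta)d'$. In either case the other factor shrinks by at most $2L+1$.

By hypothesis, there are constants $C(M)$ with $d_k(M)\le C(M)e^{-\gamma Tk}$. Suppose that $e^{-2\gamma T}<\beta$, and take $M>\max\{1,C(1)^2\}/\delta$. Let $\tau$ be the first $k$ with $d_k(1)>\delta d_k(M)$. By (16),
$$d_k(1)\,d_k(M)\ge M\beta^k\qquad\text{for all finite }k\le\tau.$$
If $\tau=\infty$, this contradicts the assumed decay of the two factors. If $\tau<\infty$, then
$$C(1)^2\beta^\tau\ge d_\tau(1)^2>\delta\,d_\tau(1)\,d_\tau(M)\ge\delta M\beta^\tau,$$
which contradicts the choice of $M$. Hence $e^{-2\gamma T}\ge\beta$. Letting $\delta\to0$ gives $2\gamma T\le\ln(2L+1)$, which is (a).

(b) Take a single design with $\gamma_1T=\ln(2L+1)$ and weight $1$. On a resting run, $\|\boldsymbol e(kT)\|_\infty\le(L+\frac12)s(k)$ implies
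$$\|\boldsymbol e((k+1)T)\|_\infty\le s(k)/2=(L+\tfrac12)s(k)e^{-\gamma_1T}.$$
So this design tracks all resting runs with $K=(L+1)\sqrt{Nn}$. Theorem 1 gives every rate below $\gamma_1/2$, which is (b).

(c) If $\sum_ks(k)<\infty$, then (15) gives $d_k(M)\ge M-L\sum_ls(l)$. This does not tend to zero when $M$ is large. If $\sum_ks(k)=\infty$, then (15) and the monotonicity of $s$ give $d_{k+1}(M)\ge\min\{M,s(k)/2\}$. This is not summable. ∎

**Remark 5.** If a bound $\|x^*\|_\infty\le M$ is known, then $s(k)=M(2L+1)^{-k}$ attains $\mathcal B=n\gamma\log_2e$ on resting runs. This is the counting bound, and it is optimal because $\psi_s(d)\ge d/(2L+1)$. For these runs, giving up the bound on the NE therefore exactly doubles the required bandwidth. For general runs, part (a) is only a necessary condition.

## 5 An example

Consider again the games (12) on the three-node path. Here $N=n=3$, $\lambda_2=1$, $\lambda_N=3$, $\mu=1$ and $\kappa=\sqrt{1+b^2}$, so $\Theta=81\kappa^3$.

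With $L=1$ and $T=1$, each link carries $3\log_23<5$ bits per second in each direction. By Theorem 2(b), the universal schedule converges for every $b$ and every initial state, at a rate of at least
$$\frac{c}{\kappa^3\log_2^4(2\kappa)},$$
where $c>0$ is an absolute constant. By Theorem 3, if the three-level messages are replaced by exact samples, exponential convergence fails for some $b$. No other prescribed gains can repair this.

The table illustrates the mechanism on one encoder with $L=1$ and constant input $7.1$. The three sweeps are shortened so that they can be checked by hand.

| Sweep | Scales | Symbols | Final error |
|---|---|---|---|
| 1 | $1,\ 1/3$ | $1,1$ | $173/30$ |
| 2 | $9,\ 3,\ 1,\ 1/3$ | $1,-1,0,-1$ | $1/10$ |
| 3 | $81,\ 27,\ \dots,\ 1/81$ | $0,0,0,0,0,0,1,0,-1$ | $1/810$ |

The first sweep starts too low and saturates. The second captures the input. The third starts far too high, but it sends zeros until its scale comes down to the current error. The accuracy already gained is kept.

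## 6 Conclusions

For strongly monotone Lipschitz games on connected undirected graphs, the dynamics of Chen et al. (2021) converges exponentially under one prescribed schedule that uses no problem data. The same dynamics with exact samples admits no such schedule. Without a bound on the NE, a prescribed scaling function must sometimes increase, and it needs at least twice the counting bound in bandwidth. We have not determined whether the polylogarithmic loss in (11) is necessary, and we do not claim that the polynomial factor $\Theta$ is optimal.

## 7 Appendix

We prove Lemma 2. Conditions (8) imply
$$\nu\le\varepsilon\theta\le\alpha\lambda_N,\qquad\Gamma\ge\sqrt{Nn},\qquad\nu T\le1.$$

**Step 1.** We show that, during every step that uses the design,
$$\frac{d}{dt}\|z\|^2\le-\nu\|z\|^2+\alpha\lambda_N\|\boldsymbol e\|^2.\tag{17}$$
Only the first condition in (8) is needed here. Following Gadjov and Pavel (2019), write $z=1_N\otimes\bar z+z_\perp$, where $\bar z$ is the average of the $N$ blocks of $z$. Then
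$$\|z\|^2=N\|\bar z\|^2+\|z_\perp\|^2,\qquad\|\mathbf R^{\mathsf T}z-\bar z\|\le\|z_\perp\|,\qquad\|\mathbf F(\boldsymbol x)-F(x^*+\bar z)\|\le\theta\|z_\perp\|.$$
Assumption 1 and Young's inequality give
$$\langle\mathbf R^{\mathsf T}z,\mathbf F(\boldsymbol x)\rangle\ge\mu\|\bar z\|^2-2\theta\|\bar z\|\|z_\perp\|-\theta\|z_\perp\|^2\ge\frac\mu2\|\bar z\|^2-\frac{3\theta^2}\mu\|z_\perp\|^2.$$
Since $\mathbf L$ is positive semidefinite,
$$-2z^{\mathsf T}\mathbf L(z-\boldsymbol e)\le-z^{\mathsf T}\mathbf Lz+\boldsymbol e^{\mathsf T}\mathbf L\boldsymbol e\le-\lambda_2\|z_\perp\|^2+\lambda_N\|\boldsymbol e\|^2.$$
Inserting both bounds into (6) yields
$$\frac d{dt}\|z\|^2\le-\varepsilon\mu\|\bar z\|^2-\Big(\alpha\lambda_2-\frac{6\varepsilon\theta^2}\mu\Big)\|z_\perp\|^2+\alpha\lambda_N\|\boldsymbol e\|^2.$$
The coefficient in parentheses is at least $2\varepsilon\theta^2/\mu\ge\nu$, and $\varepsilon\mu=N\nu$. This proves (17).

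**Step 2.** Let $\sigma=s(k)$, and suppose that at time $kT$
$$\|z\|\le\Gamma\sigma,\qquad\|\boldsymbol e\|_\infty\le\sigma.\tag{18}$$
We show that (18) holds at time $(k+1)T$ with $\sigma e^{-\gamma T}$ in place of $\sigma$.

Since $L\ge1$, we have $\|\boldsymbol e\|_\infty\le\sigma/2$ just after the update at $kT$. Let $(kT,t_1]$ be the longest initial part of the step on which $\|\boldsymbol e\|_\infty\le\sigma$. On this interval, the last term in (17) is at most $\nu\Gamma^2\sigma^2/2$. Hence
$$\|z(t)\|^2\le\Gamma^2\sigma^2\,\frac{1+e^{-\nu(t-kT)}}2.\tag{19}$$
On the same interval, (6) and $\|\mathbf F(\boldsymbol x)\|\le\theta\|z\|$ give
$$\|\dot{\boldsymbol e}\|=\|\dot z\|\le\alpha\lambda_N(\|z\|+\|\boldsymbol e\|)+\varepsilon\theta\|z\|\le3\alpha\lambda_N\Gamma\sigma\le\frac\sigma{4T}.$$
So $\|\boldsymbol e\|_\infty\le3\sigma/4$ there, and continuity forces $t_1=(k+1)T$.

Since $\gamma T\le1/8$, we have $3/4\le e^{-\gamma T}$. This gives the required bound on $\boldsymbol e$. Since $\nu T\le1$,
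$$\frac{1+e^{-\nu T}}2\le1-\frac{\nu T}4\le e^{-2\gamma T}.$$
Together with (19), this gives the required bound on $z$.

**Step 3.** If a sweep starts with $E(k_0T)\le S/(2\Gamma)$, then (18) holds at $k_0T$ with $\sigma=S$. Applying Step 2 to each of its $\ell$ steps gives
$$E((k_0+\ell)T)\le\big(\Gamma+\sqrt{Nn}\big)Se^{-\gamma T\ell}\le2\Gamma Se^{-\gamma T\ell}.$$
This proves Lemma 2. ∎
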